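# How guarded can a learner be? Tight limits on guarded optimality in multi-agent systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded optimality, a criterion of Powers, Shoham and Vu, asks the agents that run a learning algorithm to come within ε of what they could jointly enforce against everyone else. We ask how small ε can be. For payoffs in [0,1] and a target class of stationary opponents, the answer in infinitely repeated games is 0 for two players, exactly 1/4 for three, and 1/2 − (1+o(1))/(2n) for n players. In long finite games it is instead 1 − (1+o(1))/√n. One algorithmic framework attains all of these bounds. When only f of the n players are unconstrained and the rest run the algorithm, the framework also attains f/n, which is optimal within a factor of two for f < n/2. For target opponents with one round of memory and n ≥ 3, no ε < 1 is attainable.

## 1 Introduction

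An agent that learns in a repeated game may meet copies of itself, opponents it was designed to exploit, and opponents about which nothing is known. Powers, Shoham and Vu [11] gave a single criterion for all such mixtures. The agents running the algorithm should earn payoffs that they could not all improve by ε, even if they were told who is who. The criterion asks for this at every ε > 0.

Consider the game in Figure 1, a variant of the classical majority game. In each round any two players may agree to divide 3/2 between them. If no two agree, everybody gets 0.

| Pair that agrees | Available payoff vectors |
|---|---|
| {1,2} | (1, ½, 0) or (½, 1, 0) |
| {1,3} | (1, 0, ½) or (½, 0, 1) |
| {2,3} | (0, 1, ½) or (0, ½, 1) |

*Figure 1: A three-player division game.*

Let all three players run the same algorithm. The two with the lowest average payoffs receive at most 1 together and at most 3/4 each. By dealing only with each other, both could have earned 1/4 more. Now suppose that the third player was an unconstrained opponent who chose to run the algorithm. The play is unchanged, and the other two have fallen 1/4 short of what they could enforce. Some fixed pair suffers this with probability at least 1/3.

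The criterion therefore has a smallest attainable tolerance, and our aim is to find it. Imitation gives lower bounds, but these must hold against every way of sharing time among coalitions. A matching algorithm must protect every possible set of genuine users at once.

Sections 2 and 3 cover the setting and earlier work. Section 4 defines the tolerance and a tool for bounding it from below. Section 5 presents a framework with one replaceable component, which we instantiate for infinite games in Section 6 and for finite games in Section 7. Section 8 treats small numbers of unconstrained opponents and adaptive targets, and Section 9 lists open problems. Supporting lemmas are proved in the appendices.

## 2 The environment

A known stage game has a set $N$ of $n$ players. Player $i$ has between 2 and $M$ actions and a payoff function $u_i$ with values in $[0,1]$, extended multilinearly to mixed actions. Actions are publicly observed, and a strategy maps histories to mixed actions. The payoff $V_i$ is the average reward in a $T$-round game, and the lower limit of the averages in an infinite game.

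The players are partitioned into three sets:

- a nonempty set $X$ of *designed players*, who run the algorithm;
- a set $Y$ of *target players*, whose strategies $C$ come from a given target class;
- a set $Z$ of *unconstrained players*, who may use any joint strategy.

Given the history, each member of $X\cup Y$ randomizes independently, while $Z$ may correlate. The algorithm knows neither the partition nor $C$. Except in Section 8.2, the target class consists of the *stationary* strategies, which use the same mixed action in every round.

**Definition 1** ([11]). For a history $H$, the set $\mathrm{ENF}(X,C,H)$ consists of the vectors $P\in\mathbb R^X$ with two properties. First, some strategies of $X$ give every $i\in X$ an expected payoff of at least $P_i$ after $H$, whatever $Z$ does. Second, $P_i$ is at least the security value of $i$ given $C$ and $H$.

**Definition 2** ([11]). An algorithm is *$(\epsilon,\delta)$-guardedly optimal* if there is a period $t$ such that the following holds for every partition, every $C$ and every strategy of $Z$. With probability at least $1-\delta$, there is no $P\in\mathrm{ENF}(X,C,H)$ for which $P-\epsilon$ Pareto dominates $V_X$. Here $H$ is the history of the first $t$ rounds.

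The probability may be read unconditionally or conditionally on each $H$. Our lower bounds hold for the unconditional reading, which is weaker. Our upper bounds take $t=0$, where the two readings agree.

## 3 Previous work on learning criteria and coalitions

Guarded optimality grew out of criteria in [10] and [16]. Theorems 1 and 3 of [11] assert that the algorithms PCM(S) and PCM(A) achieve it against stationary and bounded-memory targets. Their analysis counts anyone who follows the protocol as a cooperating player, so it measures the outcome against a coalition that may be larger than $X$. Figure 1 shows that the difference matters: under the criterion as defined, those theorems fail for $n\ge3$.

Later work by Chakraborty and Stone [5] obtains convergence in self-play, optimality against memory-bounded opponents, and individual safety. These guarantees do not compare a set of learners with what it can jointly enforce. Sun and Wang [15] study hidden Byzantine agents in a centrally controlled team with one common reward, where no conflict over dividing payoffs arises.

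Stability against what coalitions can enforce is Aumann's α-core [2]. It is classical that cores can be empty, and Scarf [13] gave a sufficient condition for nonemptiness. Approximate cores without side payments are known to exist in large games under assumptions such as replication or the effectiveness of small groups [8, 14]. Multiplicative guarantees are known for public goods, where a coalition's budget is proportional to its size [6, 12]. We need the worst additive error with no such assumptions, and we know of no earlier determination of it.

Several of our tools are standard. The imitation argument is of the kind used for Byzantine agreement [9]. The framework combines the signal of [11] with Blackwell's approachability strategy [4] and a martingale test for deviations. Alon et al. [1] give a general theory of such tests for a single deviator.

## 4 A Measure of Attainability

Define the *shortfall* of an outcome as
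$$\sup_{P\in \mathrm{ENF}(X,C,H)}\ \min_{i\in X}\,(P_i-V_i).$$
An outcome meets the requirement of Definition 2 if its shortfall is below $\epsilon$, and violates it if its shortfall is above $\epsilon$.

**Definition 3.** The *infinite-horizon tolerance* $\gamma_n$ is the infimum of the $\epsilon>0$ such that every infinitely repeated $n$-player game has an $(\epsilon,\delta)$-guardedly optimal algorithm for every $\delta>0$.

The *finite-horizon tolerance* $\varphi_n$ is defined in the same way, except that for each game and $\delta$ we require algorithms for all sufficiently large horizons $T$, with periods $t=o(T)$. These algorithms may know $T$.

Our lower bounds for these quantities use one kind of game. A *proposal* consists of a *team* $Q\subseteq N$ of at least two players and a vector $p\in[0,1]^N$ that vanishes outside $Q$. Take a finite family of proposals whose teams intersect pairwise. In its *proposal game*, each player names a proposal or abstains. A proposal passes if its whole team names it, and its vector is then paid. At most one proposal can pass. If none does, all payoffs are 0.

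**Definition 4.** Such a family is *$\epsilon$-unstable* if the following holds for every $x$ in the convex hull of $0$ and the proposals. There are a team $Q$ and a convex combination $p$ of proposals with team $Q$ such that $p_i\ge x_i+\epsilon$ for all $i\in Q$.

**Lemma 1.** *Let $\epsilon'<\epsilon$ and $\delta<2^{-n}$. The proposal game of an $\epsilon$-unstable family has no $(\epsilon',\delta)$-guardedly optimal algorithm, either for an infinite horizon or for large $T$ with $t=o(T)$. The failure occurs with $Y$ empty and $X$ a team.*

*Proof.* Let everybody run the algorithm. The payoff vector is at most some point of the convex hull, so on every play some team has a combination $p$ with $p_Q\ge V_Q+\epsilon$. One fixed team $Q$ has this property with probability at least $2^{-n}$. Take $X=Q$ and let $Z=N\setminus Q$ run the algorithm. The distribution of play is unchanged.

After any $H$, the team can follow a deterministic schedule of its proposals. This yields $p$ in the infinite game, and $p$ up to a uniform $o(1)$ error in the finite game. The resulting payoffs are at least the security values, because the other players can hold any one player to 0 in every round after $H$. The shortfall is therefore at least $\epsilon-o(1)$ with probability at least $2^{-n}$. □

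## 5 Algorithmic Framework

The designed players maintain a set $S$ of players who may still be designed, a set $R$ of players presumed stationary, and a set $D$ of expelled players. All three are computed from the public history. The framework has four blocks, specified fully in Appendix A.

- **Signal.** Play a pattern that a stationary player is unlikely to produce. This determines the initial $S$ and $R$, and gives an estimate $\hat y_j$ for each $j\in R$.
- **Select.** Choose a target payoff vector $x$ that $S$ can enforce.
- **Enforce.** Steer the average payoff toward $x$.
- **Monitor.** If a player's actions depart significantly from the prediction, move that player to $D$ and return to Select.

A *phase* consists of the rounds played under one selection. For nonempty $Q\subseteq S$ and $\lambda\in\mathbb R_+^Q$, put
$$v_Q(\lambda)=\max_{\sigma_Q}\min_z\sum_{i\in Q}\lambda_i u_i(\sigma_Q,\hat y_R,z),$$
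$$E(Q)=\{p\in[0,1]^Q:\lambda\cdot p\le v_Q(\lambda)\text{ for all }\lambda\ge0\}.$$
Here $\sigma_Q$ ranges over independent mixed actions, and $z$ over action profiles of the players outside $Q\cup R$.

The sets $E(Q)$ are nonempty, compact, convex and downward closed in $[0,1]^Q$. They are also superadditive: $E(Q)\times E(Q')\subseteq E(Q\cup Q')$ for disjoint $Q,Q'$, because the two groups can use their maximizing actions simultaneously. We call any family with these properties a *coalition system*. In such a system, a vector of $E(Q)$ padded with zeros lies in $E(S)$.

The replaceable component is the *selection rule*, a deterministic choice of $x\in E(S)$ for each coalition system.

**Lemma 2.** *Fix a selection rule and $\kappa,\delta\in(0,1)$. There is a $T_0$, polynomial in $n$, $M$, $1/\kappa$ and $\log(1/\delta)$, such that the following all hold with probability at least $1-\delta$.*

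*(a) There are at most $n$ phases, and each has $X\subseteq S$ and $Y\subseteq R$.*

*(b) Suppose that $Q\subseteq X$ can guarantee the expected payoffs $P$ against the players outside $Q\cup Y$. Then $(P-\kappa)^+\in E(Q)$ in every phase.*

*(c) For all $T\ge T_0$, the average reward of each $i\in X$ over the first $T$ rounds is at least $\bar x_i-\kappa$. Here $\bar x_i$ is its average target over those of the first $T$ rounds that follow the signal. In the infinite game, $V_i\ge x_i-\kappa$ for the final target $x$.*

## 6 First Instantiation: Infinite Horizon

### 6.1 Algorithm Description

Call $x\in E(S)$ *$\epsilon$-stable* if every $p\in E(Q)$, for every nonempty $Q\subseteq S$, has a coordinate $i\in Q$ with $p_i\le x_i+\epsilon$. Set
$$\epsilon_2=0,\qquad \epsilon_3=\frac14,\qquad \epsilon_n=\frac12-\frac1{2n}\quad(n\ge4).$$
The *stable rule* selects an $\epsilon_n$-stable vector that is Pareto optimal in $E(S)$ and satisfies $x_i\ge\max E(\{i\})$ for all $i$.

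### 6.2 Formal Properties

**Theorem 1.** *We have $\gamma_2=0$, $\gamma_3=1/4$, and*
$$\frac12-\frac1{2n}-O(n^{-7/6})\ \le\ \gamma_n\ \le\ \frac12-\frac1{2n}.$$

*Proof.* We use three lemmas, proved in Appendices B and C.

**Lemma 3.** *Every coalition system on at most $n$ players has a vector of the kind required by the stable rule.*

**Lemma 4.** *For $1\le f<n/2$, there is an $\frac{f}{2n-f-1}$-unstable family on $n$ players whose teams all have size $n-f$.*

**Lemma 5.** *For all large $n$, there is an $\epsilon$-unstable family on $n$ players with $\epsilon=\frac12-\frac1{2n}-O(n^{-7/6})$.*

Run the framework with the stable rule, assume the conclusions of Lemma 2, and let $x$ be the final target. For $P\in\mathrm{ENF}$, part (b) and stability give an $i\in X$ with $P_i-\kappa\le x_i+\epsilon_n$. By part (c), the shortfall is at most $\epsilon_n+2\kappa$. Since $\kappa$ is arbitrary, $\gamma_n\le\epsilon_n$.

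Lemma 1 gives the lower bounds. For three players apply it to Lemma 4 with $f=1$, and for large $n$ apply it to Lemma 5. □

**Remark 1.** The stable rule keeps the usual guarantees. On the same event, each designed player gets its security value up to $2\kappa$, by Lemma 2(b) with $Q=\{i\}$. If $Z$ is empty, then $S=X$, and Pareto optimality bounds the shortfall by $2\kappa$.

**Remark 2.** The bounds of Theorem 1 also hold for the least $\epsilon$ at which every $n$-player coalition system has an $\epsilon$-stable vector. For the lower bounds, let $E(Q)$ be the downward closed convex hull of $0$ and the proposals whose teams lie in $Q$. This system is superadditive because teams intersect. We thus obtain the worst additive core error of convex-valued superadditive games without side payments, including its second-order term.

## 7 Second Instantiation: Finite Horizon

In an infinite game only the final phase counts. In a finite game, the unconstrained players can time their departures so that many phases count, and an average of stable vectors need not be stable. We need a guarantee that survives averaging.

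### 7.1 Algorithm Description

Let $b=\sqrt n/(\sqrt n+1)$. Call $Q\subseteq S$ *strong* if $E(Q)$ contains the constant vector $b$. The *covering rule* selects $x\in E(S)$ such that
$$\frac1{|Q|}\sum_{i\in Q}x_i\ \ge\ \frac b{\sqrt n}=1-b\qquad\text{for every strong }Q.\tag{1}$$

### 7.2 Formal Properties

**Theorem 2.** *The finite-horizon tolerance satisfies*
$$1-\frac{1+o(1)}{\sqrt n}\ \le\ \varphi_n\ \le\ 1-\frac1{\sqrt n+1}.$$

*Proof.* The rule is well defined by the following lemma, proved in Appendix B.

**Lemma 6.** *Every coalition system on at most $n$ players has an $x\in E(S)$ satisfying (1).*

Assume the conclusions of Lemma 2, and let $T\ge T_0$ and $P\in\mathrm{ENF}$. If some $P_i\le b+\kappa$, then $P_i-V_i\le b+\kappa$. Otherwise $X$ is strong in every phase. Averaging (1) over time then gives an $i\in X$ with $V_i\ge1-b-\kappa$, so again $P_i-V_i\le b+\kappa$. Hence $\varphi_n\le b$.

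For the lower bound we use Hermitian unitals [3]. For every prime power $s$, there is a set of $k=s^3+1$ points with $s^2(s^2-s+1)$ blocks of size $s+1$, such that any two points lie in exactly one block.

Make every point and every block a player, for a total of $s^4+s^2+1$. Any further players belong to no team. Each point $v$ has one proposal. Its team $Q_v$ consists of $v$ and the blocks through $v$, and it pays 1 to each member. These teams intersect pairwise.

Fix an algorithm and let $q=\lfloor T/k\rfloor+1$. Consider the process in which everybody runs the algorithm, except that each point abstains forever once its proposal has passed $q$ times. No proposal passes more than $q$ times. Since $kq>T$, some proposal passes fewer than $q$ times. Choose a point $v$ for which this happens with probability at least $1/k$.

Now take $X=Q_v$, and let the remaining players form $Z$ and behave as in that process. As long as the proposal of $v$ has passed fewer than $q$ times, the process has every member of $X$ running the algorithm. So with probability at least $1/k$, every member of $X$ earns at most $(s+1)q/T$. After the experimentation period, $X$ could have enforced at least $1-t/T$ for each member. Letting $T\to\infty$ with $\delta<1/k$ gives
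$$\varphi_n\ge1-\frac1{s^2-s+1}\qquad\text{whenever }n\ge s^4+s^2+1.$$
By the prime number theorem we can take $s=(1-o(1))n^{1/4}$. □

The infinite game is therefore not the limit of the finite ones. Already for 21 players, $\gamma_{21}<1/2$ while $\varphi_{21}\ge2/3$.

## 8 Varying the Opponents

### 8.1 Few Unconstrained Opponents

PCM(S) maximizes the sum of the cooperating players' payoffs. Define the *Nash rule* to maximize $\sum_{i\in S}\log(x_i+\kappa)$ over $E(S)$ instead. Its analysis uses the proportional-fairness inequality familiar from public goods [6].

**Theorem 3.** *Under the Nash rule, with an infinite horizon or with $T\ge T_0$, the shortfall is at most*
$$\frac{|Z|}{|X|+|Z|}+2\kappa$$
*with probability at least $1-\delta$. Conversely, for $1\le f<n/2$ there is a game in which no algorithm attains a tolerance below $f/(2n-f-1)$, even knowing that $Y$ is empty and $|Z|=f$.*

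*Proof.* First-order optimality gives $\sum_{i\in S}(p_i+\kappa)/(x_i+\kappa)\le|S|$ for every $p\in E(S)$. Assume the conclusions of Lemma 2. For $P\in\mathrm{ENF}$, take $p=(P-\kappa)^+$ padded with zeros. In every phase,
$$\sum_{i\in X}\frac{P_i}{x_i+\kappa}\le|X|+|Z|.$$
The left side is convex in $x_X$, so the inequality also holds for $\bar x$. Some term is at most $(|X|+|Z|)/|X|$. For that player, Lemma 2(c) gives
$$V_i\ge\frac{|X|}{|X|+|Z|}P_i-2\kappa.$$
The converse follows from Lemmas 1 and 4. □

### 8.2 Adaptive Targets

Bounded-memory targets present a separate obstacle, which needs only one designed player.

**Proposition 4.** *Let $n\ge3$, and let the target class contain the deterministic strategies with memory one. Some infinitely repeated game has no $(\epsilon,\delta)$-guardedly optimal algorithm for any $\epsilon<1$ and $\delta<1/2$.*

*Proof.* Player 1 is designed and has actions 0 and 1. Player 2 is a target player with actions *wait*, *good* and *bad*. Player 3 is unconstrained and has actions *stay* and *go*. Any other players are unconstrained and irrelevant. Player 1 earns 0 if player 2 plays *bad*, and 1 otherwise.

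For $k\in\{0,1\}$, the strategy $C_k$ starts with *wait* and repeats its last action, with one exception. After a round containing both *wait* and *go*, it plays *good* if player 1 played $k$ in that round, and *bad* otherwise.

Given the period $t$, let player 3 first play *go* in round $t+1$. After the first $t$ rounds, player 1 can enforce 1 by always playing $k$. However, the distribution of its action in round $t+1$ does not depend on $k$. For one value of $k$, its payoff is therefore 0 with probability at least 1/2. □

## 9 Conclusions and Future Work

With three or more players, guarded optimality can in general be met only approximately. Against stationary targets, the unavoidable loss approaches half the payoff range in infinite games and the whole range in finite ones. With a minority of unconstrained players, it is of the order of their fraction.

The exact values of $\gamma_n$ for $n\ge4$ and of $\varphi_n$ for small $n$ remain open. Our lower bounds for large $n$ use small $\delta$, as the criterion permits, and the tradeoff at a fixed $\delta$ may differ. Finally, we have bounded numbers of rounds only, and make no claim that the selection rules can be computed efficiently.

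## A Implementation Details

Set
$$\beta=\frac{\kappa}{4n},\qquad \tau=\left\lceil\frac{M+\ln(4n/\delta)}{\beta^2}\right\rceil,\qquad K=\frac{\ln(2n^3/\delta)}{2\beta}.$$
All ties are broken in a fixed way.

1. **Signal.** Play the first action for $\tau$ rounds and the second action for $\tau$ rounds. Let $S$ be the set of players who did so, $R=N\setminus S$, and $D=\emptyset$. For $j\in R$, let $\hat y_j$ be the empirical distribution of these $2\tau$ actions.

2. **Select.** Begin a phase by selecting $x\in E(S)$.

3. **Enforce.** Let $\lambda$ be the positive part of the sum of $x-g$ over the earlier rounds of the phase, with $g$ as defined next. Choose $\sigma_S$ attaining $v_S(\lambda)$, and put $\sigma_R=\hat y_R$. Each designed player in $S$ plays its component of $\sigma_S$. After observing the action profile $a$, set $g=u_S(\sigma_{S\cup R},a_D)$.

4. **Monitor.** Starting from the profile $(\sigma_{S\cup R},a_D)$, replace $\sigma_j$ by $a_j$ for one $j\in S\cup R$ at a time, in order of index. For $i\in S$, let $\xi_{ij}$ be the change in $u_i$ at the step for $j$. Thus
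$$u_i(a)=g_i+\sum_{j\in S\cup R}\xi_{ij}.\tag{2}$$
After $s$ rounds of the phase, move $j$ to $D$ if for some $i\in S$ the sum of $\xi_{ij}$ over the phase is below $-2\beta s-K$. If anybody was moved, go to step 2. Otherwise go to step 3.

A designed player who has been expelled plays its first action forever.

## B Supporting Proofs for the Algorithms

*Proof of Lemma 2.* (a) A stationary player produces the signal with probability at most $4^{-\tau}$. By Hoeffding's inequality and a union bound over sets of actions, its empirical distribution has total variation error above $\beta$ with probability at most $2^Me^{-4\tau\beta^2}$. So with probability at least $1-\delta/2$, we start with $Y\subseteq R$ and with all estimates for $Y$ accurate to $\beta$. Condition on such a signal history.

Let $j\in X\cup Y$ be a player who has not been expelled. Given the history and the other players' current actions, $\xi_{ij}=F(a_j)-F(\sigma_j)$ for a fixed function $F$ with values in $[0,1]$. Since $j$ randomizes independently, the conditional mean is 0 if $j\in X$ and at least $-\beta$ if $j\in Y$. Hoeffding's lemma gives the conditional bound
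$$\mathbb E\,e^{-2\beta(\xi_{ij}+2\beta)}\le e^{-2\beta^2+\beta^2/2}\le1.$$
By the maximal inequality for nonnegative supermartingales, the test for $(i,j)$ expels $j$ during a given phase with probability at most $e^{-2\beta K}=\delta/(2n^3)$. Every completed phase expels somebody, so there are at most $n$ phases. A union bound over phases and pairs proves (a). The remaining parts hold on the same event.

(b) Fix the values of $R$ and $\hat y_R$ in a phase, and fix $\lambda\ge0$. Against any strategies of $Q$, let the players in $R\setminus Y$ play their estimates. At each history, let the players outside $Q\cup R$ choose the $z$ minimizing $\lambda\cdot u_Q(\sigma_Q,\hat y_R,z)$, where $\sigma_Q$ is the current mixed action of $Q$.

The expected weighted reward in each round is then at most $v_Q(\lambda)+n\beta\|\lambda\|_1$. Averaging, with Fatou's lemma in the infinite game, gives $\lambda\cdot(P-\kappa)\le v_Q(\lambda)$. Let $\lambda'$ agree with $\lambda$ where $P_i>\kappa$ and vanish elsewhere. Since payoffs are nonnegative,
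$$\lambda\cdot(P-\kappa)^+=\lambda'\cdot(P-\kappa)\le v_Q(\lambda')\le v_Q(\lambda).$$

(c) Let $q_s$ be the sum of $x-g$ over the first $s$ rounds of a phase. In round $s$ we have $\lambda=q_{s-1}^+$ and $\lambda\cdot g\ge v_S(\lambda)\ge\lambda\cdot x$. Therefore
$$\|q_s^+\|_2^2\le\|q_{s-1}^++x-g\|_2^2\le\|q_{s-1}^+\|_2^2+n.$$
It follows that the sum of $g_i$ is at least $sx_i-\sqrt{ns}$.

Each monitored sum is at least $-2\beta s-K-1$, including in the round that ends the phase. By (2), the total reward of $i\in X$ over $T$ rounds is at least
$$(T-2\tau)\bar x_i-n\sqrt{nT}-2n\beta T-n^2(K+1).$$
Since $2n\beta=\kappa/2$, this is at least $T(\bar x_i-\kappa)$ beyond a polynomial threshold $T_0$. In the infinite game, $\bar x_i$ converges to the final target. □

*Proof of Lemma 3.* Put $s_i=\max E(\{i\})$. The sets $\{p-s_Q:p\in E(Q),\ p\ge s_Q\}$ form a coalition system. If $x'$ is $\epsilon$-stable there, then $x'+s$ is $\epsilon$-stable in the original system, since any vector violating its stability must exceed $s_Q$. Raising a vector also preserves stability, so Pareto optimality can be arranged at the end. It therefore suffices to find a stable vector when every $E(\{i\})$ is $\{0\}$. For at most two players, any Pareto optimal vector is then 0-stable.

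*The general bound.* Fix $\epsilon=(n-1)/(2n)$ and induct on $|S|\le n$. Let $h_i$ be the largest $i$th coordinate in $E(S)$. Averaging one maximizer for each player gives $x\in E(S)$ with $x_i\ge h_i/n$ for all $i$.

If $x$ is not $\epsilon$-stable, then some $p\in E(Q)$ satisfies
$$p_i>h_i/n+\epsilon\ge h_i-\epsilon\qquad\text{for all }i\in Q.$$
The second inequality holds because $h_i(1-1/n)\le2\epsilon$. Give $p$ to $Q$, and give the remaining players, if any, an $\epsilon$-stable vector of their own subsystem. The combined vector lies in $E(S)$ by superadditivity. A coalition that meets $Q$ has a member within $\epsilon$ of its maximum $h_i$. Every other coalition is handled by induction.

*Three players.* We use Scarf's theorem [13] in the following form. Let the sets $F(Q)\subseteq\mathbb R^Q$ be nonempty, closed, downward closed and bounded above. Suppose that $v\in F(S)$ whenever $v_Q\in F(Q)$ for all $Q$ in a balanced family. Then there is a $v\in F(S)$ such that no $F(Q)$ contains a vector exceeding $v_Q$ in every coordinate.

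On three players, every balanced family contains either a partition or all three pairs. So the theorem applies if we take $F(Q)=E(Q)-\mathbb R_+^Q$ and enlarge $F(S)$ by all vectors whose restriction to each pair $Q$ lies in $F(Q)$. The resulting $v$ is nonnegative, because no single player can improve on it.

If $v\in E(S)$, it is 0-stable. Otherwise, setting any one coordinate of $v$ to zero gives a point of $E(S)$, and so $0<v_i\le1$ for all $i$. For every probability vector $w$, the vector $x$ with $x_i=(1-w_i)v_i$ then lies in $E(S)$. There are two cases.

- Suppose $\sum_i1/v_i\ge4$. Take $w_i$ proportional to $1/v_i$. Then $x\ge v-1/4$, so $x$ is 1/4-stable.
- Suppose $\sum_i1/v_i<4$. Then each $v_i>1/2$, and the positive numbers $1-1/(2v_i)$ sum to more than 1. Choosing $w_i\le1-1/(2v_i)$ gives $x\ge(\frac12,\frac12,\frac12)$. If $x$ is not 1/4-stable, some $p\in E(Q)$ exceeds 3/4 throughout $Q$, and necessarily $|Q|\ge2$. Every coalition of two or more players meets $Q$, so $p$ padded with zeros is 1/4-stable. □

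*Proof of Lemma 6.* The argument balances small sets against large ones, as in the $\sqrt n$ approximation for set packing [7]. We may assume that a strong set exists.

Consider the zero-sum game in which the maximizer chooses a union $W$ of disjoint strong sets, the minimizer chooses a strong set $Q$, and the payoff is $|W\cap Q|/|Q|$. For a mixed strategy $\mu$ of the minimizer, put
$$w_i=\sum_{Q\ni i}\frac{\mu_Q}{|Q|},\qquad a=\sum_Q\frac{\mu_Q}{|Q|}.$$
Then $\sum_iw_i=1$, and the choice $W$ earns $w(W)=\sum_{i\in W}w_i$.

A maximal union $W$ meets every strong set, so it earns at least $a$. Also,
$$\sum_Q\frac{\mu_Q}{|Q|}\,w(Q)=\sum_iw_i^2\ge\frac1n,$$
so some single strong set earns at least $1/(na)$. One of these two amounts is at least $1/\sqrt n$.

By the minimax theorem, some random $W$ satisfies $\mathbb E|W\cap Q|\ge|Q|/\sqrt n$ for every strong $Q$. The vector $x_i=b\Pr(i\in W)$ satisfies (1), and it lies in $E(S)$ by superadditivity and convexity. □

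## C Supporting Proofs for the Lower Bounds

*Proof of Lemma 4.* Put
$$k=n-f,\qquad \epsilon=\frac f{n+k-1},\qquad a(m)=\frac{n+k-m}{n+k-1}.$$
Let $\Pi$ be the polytope of nonnegative vectors whose average over any $m$ coordinates is at most $a(m)$, for $1\le m\le n$. Since $a(1)=1$, we have $\Pi\subseteq[0,1]^N$. For each set $Q$ of size $k$, take as proposals with team $Q$ the vertices of the face of $\Pi$ that vanishes outside $Q$. Teams intersect because $k>n/2$.

Let $x\in\Pi$, with $x_1\ge\dots\ge x_n$. Define $p_i=0$ for $i\le f$ and $p_i=x_i+\epsilon$ for $i>f$. For $m\le k$, the average of the $m$ largest coordinates of $p$ is
$$\frac{x_{f+1}+\dots+x_{f+m}}m+\epsilon\le a(f+m)+\epsilon=a(m).$$
For $k<m\le n$, their sum is at most $k\,a(k)\le m\,a(m)$, since $kn\le m(n+k-m)$. Hence $p\in\Pi$, and $p$ is a convex combination of proposals with team $\{f+1,\dots,n\}$. □

*Proof of Lemma 5.* Take integers $r\ge2$ and $m=2^d\ge2r$, and set
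$$\theta=\frac1m,\qquad \eta=\frac1{2((r-1)m-1)},\qquad \epsilon=\frac12-\eta.$$
These satisfy
$$\eta\ge\frac1{m^2},\qquad \frac{1+2\eta}{(r-1)m}=2\eta.$$
Almost all players will lie in a set $U$ to which no proposal pays more than $1+2\eta$ in total. This is what makes the bound $h_i/n$ in the proof of Lemma 3 nearly tight.

*Cells and patterns.* There are $r+8$ disjoint *cells*, each consisting of $m$ players named by the strings of $\{0,1\}^d$. The set $U$ consists of $r$ cells. The sets $L_1,L_2,W_1,W_2$ consist of two cells each. A *pattern* assigns amounts to a few cells, in one of the following ways, where $j\in\{1,2\}$.

| Type | Amount $\frac12+\eta$ | Amount $\frac12+\theta$ | Amount 1 (the *top cell*) |
|---|---|---|---|
| $\mathrm I_j$ | any two cells of $U$ | both cells of $W_j$ | any one cell of $L_j\cup W_{3-j}$ |
| $\mathrm{II}_j$ | both cells of $L_j$ | none | any one cell of $U$ |

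Make three copies of each pattern, call the copies *labels*, and order the labels arbitrarily. There are $O(r^2)$ of them. A proposal is specified by a label and a *pick* of one player from each cell that the label uses. Each pick is paid the amount of its cell. The team consists of the picks and certain *link players*, who are each paid 1.

*Links.* Each label has a private link, which belongs to all proposals with that label and to no others.

For labels $k<k'$, let $J$ be the set of cells that both use. Create one link for each choice of a position $t_c\in\{1,\dots,d\}$ and a bit $b_c$ for every $c\in J$. If $J$ is empty, this gives one link. The link belongs to exactly the following proposals:

- those with label $k$ whose pick in every $c\in J$ has bit $b_c$ at position $t_c$;
- those with label $k'$ whose pick in every $c\in J$ has bit $1-b_c$ at position $t_c$.

Two proposals with labels $k$ and $k'$ either share a pick, or differ in every cell of $J$ and therefore share a link. Two proposals with the same label share its private link. So teams intersect pairwise. Since $|J|\le5$, there are $O(r^4d^5)$ links.

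*Instability.* Let $x$ be a convex combination of $0$ and the proposals, and write $x(B)=\sum_{i\in B}x_i$. The *weight* of a label is the total coefficient of its proposals. Let $\ell$ be a label of largest weight $w_1$. Among the other labels, let $\ell_2$ have the largest weight $w_2$.

In each cell used by $\ell$, define the *majority player* bit by bit, as the weighted majority of the picks of the proposals with label $\ell$. Ties are broken arbitrarily. The table gives three facts.

1. Every cell $c$ has $x(c)\le1$, so it contains a player with $x_i\le\theta$.
2. Each of $x(U)$, $x(L_1)$ and $x(L_2)$ is at most $1+2\eta$. Of any two players in one of these sets, one has $x_i\le\frac12+\eta$.
3. The two cells of $U$ with the smallest totals each have $x(c)\le(1+2\eta)/(r-1)$. Each of them contains a player with $x_i\le2\eta$.

We first choose a pattern and picks. The pattern will have a different type from $\ell$, and the pick in its top cell will be a majority player of $\ell$ with $x_i\le\frac12+\eta$.

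*Case 1: $\ell$ has type $\mathrm{II}_j$.* By fact 2, one of its two majority players in $L_j$ is suitable. Use type $\mathrm I_j$ with this player as the top pick. Take the picks in $U$ from fact 3 and those in $W_j$ from fact 1.

*Case 2: $\ell$ has type $\mathrm I_j$ and $x(W_j)\le1$.* One of its two majority players in $W_j$ has $x_i\le\frac12$. Use type $\mathrm I_{3-j}$ with this player as the top pick. Take the other picks from facts 3 and 1.

*Case 3: $\ell$ has type $\mathrm I_j$ and $x(W_j)>1$.* No proposal pays more than $1+2\theta$ to $W_j$. So the proposals that pay anything to $W_j$ have total coefficient above $1/(1+2\theta)>1-2\theta$. They have type $\mathrm I_j$, or type $\mathrm I_{3-j}$ with top cell in $W_j$, and none of them pays anything to $L_{3-j}$. Each cell of $L_{3-j}$ therefore has total below $2\theta$, and contains a player with $x_i<2/m^2\le2\eta$. Use type $\mathrm{II}_{3-j}$ with these two picks. For the top pick, fact 2 supplies a suitable majority player of $\ell$ in $U$.

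In every case, each pick is paid at least $x_i+\frac12-\eta$.

It remains to choose a label so that every link in the team has $x_i\le\frac12$. The chosen pattern has three copies. None of them is $\ell$, and at least two differ from $\ell_2$. Hence one copy $\ell'$ has weight
$$w'\le\frac{1-w_1-w_2}2.$$
Use this label. The resulting team contains three kinds of link.

- The private link of $\ell'$ has $x_i=w'\le\frac12$.
- A link between $\ell'$ and a label other than $\ell$ has $x_i\le w'+w_2\le\frac12$.
- Consider a link between $\ell'$ and $\ell$, and let $c$ be our top cell. This link belongs to a proposal with label $\ell$ only if that proposal's pick in $c$ disagrees with the majority player at position $t_c$. Such proposals have total coefficient at most $w_1/2$. So $x_i\le w'+w_1/2\le\frac12$.

Every member of the team gains at least $\epsilon$, so the family is $\epsilon$-unstable.

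*Parameters.* Given a large $n$, let $m$ be the power of two in $[n^{5/6},2n^{5/6})$, and let $r=\lfloor n/m\rfloor-9$. Then $2\le r\le m/2$, and the number of links is $O(n^{2/3}\log^5n)$, which is at most $m$. We have used at most $(r+9)m\le n$ players, and the others belong to no team. Finally, $(r-1)m=n-O(n^{5/6})$, so $\eta=\frac1{2n}+O(n^{-7/6})$. □
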